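# Coming to Rest Is Hard: The Parallel and Sequential Complexity of Frictionless Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

Local–global solvers for frictionless contact now have finite-time guarantees, with iteration counts polynomial in the scene size and in $1/\epsilon$. We show that, under standard complexity assumptions, neither factor can be made polylogarithmic. Our instances are identical planar disks under uniform gravity among fixed walls and pins, and any approximate force balance is accepted, stable or not. At a fixed per-disk accuracy the problem is P-complete, even when all contact forces are bounded by an absolute constant. When the accuracy is given in binary, it is PLS-complete. Contact is therefore harder than finding KKT points of a nonconvex function over a polytope, unless PLS ⊆ PPAD. If the answer must be reachable without tunneling, the problem is PSPACE-hard, and solvers that move along collision-free line segments unconditionally need exponentially many steps.

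## 1 Introduction

Simulators for graphics, robotics and learning repeatedly ask where a collection of bodies comes to rest. Without friction this is energy minimization under nonconvex collision constraints. The scenes keep growing, and solvers rely on parallel hardware to keep up.

Local–global methods update all contacts at once and reconcile them with a linear solve [2, 3, 5]. Pan [1] recently proved finite-time guarantees for this architecture and tracked their dependence on the scene. With $N$ objective blocks, $M$ constraint blocks and coupling matrix $A$, IP-ADMM reaches a banded Fritz–John (b-FJ) residual of $O(\|A\|_2N\sqrt M\,K^{-1/4})$ in $K$ iterations. Each iteration is parallel, but the bound on their number is polynomial in the scene size and in the inverse accuracy.

Are these two factors weaknesses of the method, or properties of contact? We answer this for disks, the simplest case of the capsules stacked in [1]. There are two contributions.

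- **Resting contact is inherently sequential.** Balancing every disk to a fixed accuracy is P-complete (Theorem 4.2). Unless NC = P, no combination of parallel local updates and global linear solves finishes in polylogarithmically many iterations.
- **Accurate resting contact is as hard as all of local search.** With the accuracy in binary, the problem is PLS-complete (Theorem 4.4). Forbidding tunneling makes it PSPACE-hard and gives an unconditional exponential lower bound for collision-free line-search methods (Theorem 4.5).

## 2 Related Work

**Contact solvers and rates.** IPC and related solvers move along collision-free paths [4, 6]. Such safeguards matter because long steps can carry bodies through one another, as observed in [1]. Recent methods for nonconvex constraints obtain $O(K^{-1/2})$ rates, either with global subproblems [7] or under a regularity condition [8]. The analysis in [8] also gives linear rates under a Kurdyka–Łojasiewicz condition. Oracle lower bounds such as [9] use adversarial functions and do not apply to explicitly given geometry.

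**Complexity of stationarity.** PLS is the class of polynomial local search problems [13], and PPAD captures approximate Brouwer fixed points. Computing KKT points over a polytope is complete for CLS = PPAD ∩ PLS [10], already for quadratic objectives [11]. The closest result to Theorem 4.4 is due to Hollender and Zampetakis [12]. They prove PLS-completeness for unconstrained stationary points when the objective is specified by an arbitrary program. Our objective is linear and fixed, and the only nonlinearity is Euclidean distance.

**Computation by mechanisms.** Billiard balls [22] and sandpile automata [23] can evaluate circuits, and reconfiguring sliding blocks or unit disks is PSPACE-hard [20, 21]. Those problems prescribe a dynamics or a target. Here the solver may return any equilibrium in any component of the configuration space, so a reduction must exclude every unintended arch, jam and saddle. Baraff's hardness result [19] depends on friction. The classical P-hardness of linear programming [18] concerns exact feasibility, whereas Theorem 4.2 tolerates a fixed error in every constraint.

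**Tools.** We use Yarotsky's tent-map expansion of the square [24] as a polyhedral approximation in the spirit of [25]. That a jammed straight chain imposes a quadratic condition on its lateral motions is familiar from second-order rigidity [26].

## 3 Problem Setting and Resting Instances

A *scene* consists of:

- a box with integer corners, given in unary;
- finitely many *walls*, which are segments with rational endpoints (a wall of length zero is a *pin*);
- $N$ disks of diameter one and weight one, with rational initial centers $x^0$.

The problem is

$$
\min_x\ \varphi(x)=\sum_{i=1}^N e_2^Tx_i\qquad\text{s.t.}\quad f_c(x)\ge0\quad(c=1,\dots,M).
$$

The *gaps* $f_c$ are $|x_i-x_j|-1$ for each pair of disks, $\operatorname{dist}(x_i,S)-\frac12$ for each wall $S$, and the affine clearances from the sides of the box. All gaps are positive at $x^0$.

**Definition 3.1 (Approximate equilibrium).** Let $0<\epsilon\le1/8$. Contact $c$ is *closed* if $f_c(x)\le\epsilon$ and *open* otherwise. A configuration $x$ is an *$\epsilon$-equilibrium* if all gaps are at least $-\epsilon$ and there are forces $\lambda_c\ge0$, zero on open contacts, such that

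$$
\Big|e_2-\sum_c\lambda_c\nabla_{x_i}f_c(x)\Big|\le\epsilon\,(1+\|\lambda\|_\infty)\qquad\text{for every disk } i. \tag{1}
$$

This notion is weak, so lower bounds for it carry over to the b-FJ and KKT certificates of [1]. Those evaluate gradients at split points within $\epsilon$ of $x$, and our gaps have Lipschitz gradients near the feasible set. Hence an $\epsilon$-b-FJ point is an $O(M\epsilon)$-equilibrium. An $\epsilon$-KKT point is an $O(M\sqrt\epsilon)$-equilibrium once the forces on gaps larger than $\sqrt\epsilon$ are deleted.

### Source problems

We use two published results.

**Monotone circuits [16].** Evaluating a topologically ordered circuit of constants, AND gates and OR gates is P-complete under logspace reductions.

**Local maximum cut [14, 15].** Given a graph with positive integer weights in binary, finding a cut that no single vertex flip improves is PLS-complete. Finding such a cut reachable from a given cut by improving flips is PSPACE-hard. There are instances of size $S$, with initial cuts, on which every improving sequence to a local optimum has length $2^{S^{\Omega(1)}}$.

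## 4 Hard Scenes and Complexity Analysis

We state the results here and give complete proofs in the appendices. The upper bound is a routine penalty argument.

**Proposition 4.1 (Upper bounds).** An $\epsilon$-equilibrium can be computed in time polynomial in the input size and $1/\epsilon$. With $\epsilon$ in binary, the problem lies in PLS.

**Scene design.** Both reductions start from a reference packing and confine each disk to a small convex polygon, its *cage*. Neighboring disks touch through the spaces between cage walls. Pins fill the rest of the box, so the disks cannot be placed anywhere else (Lemma A.1).

### 4.1 Fixed accuracy

**Theorem 4.2 (P-completeness).** There are absolute constants $\epsilon_0,C_0>0$ such that computing an $\epsilon_0$-equilibrium is P-complete. Hardness holds for scenes with $M=O(N^2)$ and initial gaps at least $\epsilon_0$, in which every $\epsilon_0$-equilibrium has $\|\lambda\|_\infty\le C_0$.

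Rational linear systems can be solved in NC [17], so the following immediate consequence covers methods with an exact consensus solve.

**Corollary 4.3.** Suppose the iterations of a method run in polylogarithmic parallel time on polynomially many processors, with iterates of polynomial bit length. Unless NC = P, the method cannot always reach an $\epsilon_0$-equilibrium in polylogarithmically many iterations.

**Proof sketch.** A signal is the distance by which a disk has dropped. A disk resting on two others passes on two weighted averages of their signals. A chain of disks on alternating tracks shortens as it drops, which produces a sharp threshold. Together these give AND, OR and crossing gates. The main difficulty is that large forces could hide imbalance in (1). We show that a heavily loaded non-Boolean signal must rest on a more heavily loaded one, which is impossible in a finite scene. Appendix B gives the details.

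### 4.2 High accuracy

**Theorem 4.4 (PLS-completeness).** Computing an $\epsilon$-equilibrium, with $\epsilon$ in binary, is PLS-complete.

Call a continuous path from $x^0$ *admissible* if all gaps along it are at least $-\epsilon$.

**Theorem 4.5 (Motion without tunneling).** With $\epsilon$ in binary, computing an $\epsilon$-equilibrium that is the endpoint of an admissible path is PSPACE-hard. Moreover, there are scenes with input size and $\log(1/\epsilon)$ polynomial in $N$ for which every admissible piecewise linear path to an $\epsilon$-equilibrium has $2^{N^{\Omega(1)}}$ pieces.

**Proof sketch.** The rule "flip the first improving vertex" defines a forest on the Boolean cube. We construct a polynomial with a sublevel set that follows this forest and has stationary points only near its roots. We then encode the polynomial by linear constraints and constraints of the form $q^2+r\ge1$. Horizontal rows of disks carry the variables. Vertical stacks, slightly too tall to stand straight, enforce the constraints. Away from the roots there is a direction that lowers the energy and opens every closed contact. Appendix C gives the details.

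**Interpretation.** Over a polytope, Brouwer's theorem supplies a stationary point, possibly a saddle. Collision constraints can cut all such saddles out of the feasible set. Thus contact does not reduce to stationarity over a polytope unless PLS ⊆ PPAD. A global linear rate with polynomial constants and polynomial-time iterations would solve all of PLS in polynomial time. For methods whose steps are collision-free segments, Theorem 4.5 excludes such a rate without any assumption.

## 5 Limitations and Conclusion

These results locate the limits of the program begun in [1]. Polynomial guarantees are available, but polylogarithmic depth and polylogarithmic dependence on accuracy are not, under the assumptions stated above.

The results are worst-case and use engineered obstacles. We have not estimated $\epsilon_0$, and the high-accuracy scenes have exponentially small clearances. The theorems leave room for polynomial parallel speedups and for size-independent bounds on average residuals. The complexity in an obstacle-free convex container remains open.

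## References

1. Z. Pan. Parallelizable interior-point ADMM for block-structured nonconvex programs. arXiv:2611.20483.
2. Z. Pan, K. Wu. BC-ADMM: An efficient non-convex constrained optimizer with robotic applications. arXiv:2504.05465.
3. M. Overby, G. Brown, J. Li, R. Narain. ADMM ⊇ projective dynamics. *IEEE TVCG*, 2017.
4. M. Li et al. Incremental potential contact. *ACM Trans. Graph.*, 2020.
5. J. Liu et al. Distributed affine body dynamics with adaptive consensus. arXiv:2605.15875.
6. A. H. Chen, J. Hsu, Y. Ayman, M. Macklin. Divide and truncate. arXiv:2604.15513.
7. D. Li, J. Milz. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842.
8. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
9. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.
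10. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2023.
11. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
12. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
13. D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? *JCSS*, 1988.
14. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
15. C. Papadimitriou, A. Schäffer, M. Yannakakis. On the complexity of local search. *STOC*, 1990.
16. L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.
17. L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.
18. D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.
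19. D. Baraff. Coping with friction for non-penetrating rigid body simulation. *SIGGRAPH*, 1991.
20. R. Hearn, E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems. *Theor. Comput. Sci.*, 2005.
21. M. Abrahamsen et al. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. *SoCG*, 2025.
22. E. Fredkin, T. Toffoli. Conservative logic. *Int. J. Theor. Phys.*, 1982.
23. C. Moore, M. Nilsson. The computational complexity of sandpiles. *J. Stat. Phys.*, 1999.
24. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
25. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
26. R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 1996.

## Appendix A. Upper Bounds and Cages

Apart from that of Section 3, notation is local to each appendix.

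**Proof of Proposition 4.1.** Let the box span heights $0$ to $R$. Put $K=4(NR+1)/\epsilon^2$ and

$$E=\varphi+\frac K2\sum_c\min(f_c,0)^2.$$

Since $y+\frac K4\min(y-\frac12,0)^2\ge0$, we have $E\ge\frac K4\sum_c\min(f_c,0)^2$. So all gaps are at least $-\epsilon$ on $\{E\le NR+1\}$. On balls of radius $1/16$ around points of this set, $\nabla E$ has a Lipschitz constant $L=O(KM)$, and we take $L\ge1$.

Let $s=\epsilon/(2L)$ and $\eta=Ls^2/4$. Let $\tilde E$ be a polynomial-time computable multiple of $\eta$ within $\eta$ of $E$. Run local search for $\tilde E$, with single-coordinate moves, on the points of $x^0+s\mathbb Z^{2N}$ where $\tilde E\le\tilde E(x^0)$. This is a PLS problem, and the search ends after $O(NR/\eta)$ moves.

At a local minimum every partial derivative of $E$ has absolute value at most $Ls=\epsilon/2$. The forces $\lambda_c=K\max(-f_c,0)$ therefore satisfy Definition 3.1. ∎

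**Lemma A.1 (Cages).** For every $\vartheta>0$ there is $\rho>0$ with the following property. Let $\epsilon\le\rho$, and let $p_1,\dots,p_N$ be rational points whose pairwise distances are either $1$ (*neighbors*) or at least $6/5$. Give each $p_i$ a finite list of rational inequalities $\nu^Tu\le g$ such that:

- $|\nu|=1$ and $|g|\le\rho$;
- $\nu$ makes an angle of at least $\vartheta$ with the direction to every neighbor of $p_i$;
- the list, relaxed by $\epsilon$, implies $|u|\le\rho$.

Then there are walls with these properties.

1. Every configuration with gaps at least $-\epsilon$ has, after relabeling, $x_i=p_i+u_i$ with $|u_i|\le\rho$.
2. When all $|u_i|\le\rho$, each $g-\nu^Tu_i$ is a gap. All other gaps, except those between neighbors, exceed $\epsilon$.

The walls are one segment per inequality, together with pins from a fixed grid.

*Proof.* Take a box with margin $2$ around the points. Choose a rational $r\in(0,1/20]$ with $4r\le\sqrt{5/4-\cos\vartheta}-1/2$. For each inequality, place a segment of half-length $r$, perpendicular to $\nu$ and centered at $p_i+(g+\frac12)\nu$. Its gap to a disk at $p_i+u$ is $g-\nu^Tu$ whenever $|u|\le r$. If $\rho\le r$, its distance from every other $p_j$ is at least $\frac12+2r$.

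There is a rational $\delta=\delta(r)>0$ such that any disk centered at least $r$ from all $p_i$ contains a ball of radius $3\delta$ that misses all reference disks. Otherwise, compactness gives an open disk of diameter one covered by finitely many closed disks of diameter one, with disjoint interiors and none concentric with it. Removing the tangency points leaves the open disk connected, so it lies in a single covering disk. This is impossible.

Place a pin at each point of $\delta\mathbb Z^2$ within distance $1$ of the box and at least $\frac12+\delta$ from all $p_i$. Set $\rho=\min(r,\delta)/3$. A disk centered at least $r$ from all $p_i$ overlaps a pin by more than $\epsilon$. Every disk is therefore within $r$ of some $p_i$, and then within $\rho$ by the cage inequalities. No cage holds two disks, which proves 1. The distance bounds above prove 2. ∎

## Appendix B. Analysis at Fixed Accuracy

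**Organization.** We define the scene, derive its local laws, bound the forces, and then evaluate the circuit from the bottom up.

Here $u=p-x$ denotes the *drop* of a disk. We choose a small $\kappa$, then a small $H$ with $L=6/(\kappa H)$ an integer, and finally a small $\epsilon\le H^4$. None depends on the circuit. The symbols $O(\cdot)$ and $o(1)$ refer to $H\to0$ with $\kappa$ fixed. Constants $C$ depend only on $\kappa$ and $H$.

### B.1 Construction

Let $a_\pm=(\pm3,4)/5$, $b_\pm=(\pm4,3)/5$ and $E_\pm=La_\pm+b_\pm$. Then

$$a_\pm=\tfrac{25}{24}b_\pm+\tfrac7{24}b_\mp,\qquad e_2=\tfrac56(b_++b_-). \tag{2}$$

For a circuit with $n$ gates, place a disk called a *mixer* at $jE_++gE_-$ for $1\le g,j\le n$. Two *wires* leave each mixer, with disks at offsets $ka_\pm$ for $1\le k\le L$. Disk $L$ supports the next mixer, if there is one, in direction $b_\pm$. Each missing incoming wire is replaced by a *source*, which consists of its last disk only. Non-neighbors are at least $6/5$ apart.

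For a given wire, omit the subscript $\pm$ and define the unit vector $a^\perp$ by $b=\frac{24}{25}a+\frac7{25}a^\perp$. Put

$$d_k=a+(-1)^k\chi a^\perp\quad(k<L),\qquad d_L=a-\tfrac{24-25\kappa}7a^\perp.$$

Then $a^Td_k=1$ and $b^Td_L=\kappa$. The slope $\chi$ is one of three fixed values, chosen so that the *threshold* $\theta=1/(16\chi^2)$ is within $0.01$ of $1/9$ (OR), $1/2$ (COPY) or $8/9$ (AND). In all cases $\frac14\le\chi\le\frac45$ and $e_2^Td_k>0$. Rational unit vectors are dense, so we may choose $\kappa$ and the slopes to make every $|d_k|$ rational.

The cages are as follows.

- Wire disk $k$ stays within $H^3$ of the line $\mathbb Rd_k$. It has a *floor* $e_2^Tu\le He_2^Td_k$ and a *ceiling* $e_2^Tu\ge-He_2^Td_k$.
- A source of value $1$ has the cage of disk $L$. For a source of value $0$, the floor is moved to $e_2^Tu\le0$.
- A mixer satisfies $|e_1^Tu|\le H$ and $e_2^Tu\le H$, and has a ceiling $e_2^Tu\ge-H/10$.

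Lemma A.1 applies for small $H$.

Start the mixers at $u=-\frac H{20}e_2$ and wire disk $k$ at $u=-\frac H{20}(1+k/L)d_k$. The linearizations of the disk gaps at $u=0$ are positive at this placement. By convexity, so are the gaps. All initial gaps are thus bounded below by a constant.

### B.2 Local laws

Fix an $\epsilon$-equilibrium and put $\omega=\epsilon(1+\|\lambda\|_\infty)$. Number the lower mixer of a wire as disk $0$. Contact $k$ lies above disk $k$ and has force $\lambda_k$. Let $r_k=a^Tu_k/H$.

The wire has *input* $\tau=3r_0/(4\kappa)$, *output* $s=r_L$ and *top force* $\lambda_L$. It is *taut* if contacts $0,\dots,L-1$ are closed.

**Lemma B.1.**

(a) If a wire disk has neither its lower contact nor its floor closed, or a mixer has an open support, then its weight and the forces from above total at most $C\omega$. Every ceiling force is at most $C\omega$.

(b) Let $S$ be the sum of the two upper contact forces at a mixer. Each support force lies between $S/4-C\omega$ and $2S+C(1+\omega)$. If both supports are closed, the outgoing inputs and incoming outputs satisfy
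$$\tau_\pm=(25s_\pm+7s_\mp)/32+o(1).$$

(c) A wire that is not taut has $\lambda_0\le C(1+\omega)$. A taut wire has $\tau<\theta$ and
$$s=\frac{4\kappa\tau/3}{1-\tau/\theta}+o(1),\qquad \lambda_0\le G\lambda_L+C(1+\omega),\qquad G=\frac{\kappa+o(1)}{(1-\tau/\theta)^2}.$$
If none of its floors is closed, then also $\lambda_0\ge G\lambda_L-C\omega$.

*Proof. Kinematics.* Non-overlap with its supports and ceiling confines a mixer to $|u|\le H/4$, so its other walls are open. If both supports are closed, then $b_\pm^Tu=\kappa Hs_\pm+O(H^2)$. Its ceiling is then open, and (2) gives the formula in (b).

At a closed contact $k<L$, with $\Delta=u_{k+1}-u_k$,

$$a^T\Delta=\tfrac12(a^{\perp T}\Delta)^2+O(H^4). \tag{3}$$

At an open contact the same relation holds with $\le$. So for closed contacts,

$$r_{k+1}-r_k=2\chi^2Hr_k^2+O(H^2)\qquad(1\le k\le L-2),$$

and the first and last increments are $O(H)$. This is an Euler scheme for $\bar r'=2\chi^2\bar r^2$ on an interval of length $LH=6/\kappa$, and its iterates are bounded. If contacts $0,\dots,k-1$ are closed, Gronwall's inequality shows that $\bar r$ stays finite up to time $kH$ and

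$$r_k=\bar r(kH)+o(1),\qquad \bar r(t)=\frac{r_0}{1-2\chi^2r_0t}. \tag{4}$$

Taking $k=L$ gives $\tau<\theta$ and the formula for $s$.

A wire disk at its ceiling has $r_k=-1+O(H^2)$, and its lower contact is open. For $k=1$ this follows from $r_0\ge-1/4$. For $k\ge2$, a closed contact would force $r_{k-1}=-1+O(H^2)$. Then $|a^{\perp T}\Delta|\ge H/3$, and (3) gives $r_k-r_{k-1}\ge H/20$, a contradiction.

*Forces.* Let $n_k$ be the upward contact normal. It is $a+O(H)$ for $k<L$ and $b+O(H)$ for $k=L$. At a free end, set $\lambda_L=0$ and $n_L=b$. Projecting the balance of disk $k$ on $d_k$ removes the side walls. Up to an error of $C\omega$,

$$\lambda_{k-1}n_{k-1}^Td_k+\lambda_{\rm floor}\,e_2^Td_k=\lambda_kn_k^Td_k+(1+\lambda_{\rm ceil})\,e_2^Td_k. \tag{5}$$

All coefficients lie between positive constants. At a mixer, expand the balance in its two support normals. By (2), gravity and every force from above have both coefficients in $[1/4,2]$.

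These relations prove (a), since a closed ceiling puts a disk in the situation described there. They also prove the force bounds in (b). Applying (5) downward from an open contact gives the bound for a wire that is not taut.

For a taut wire, iterating (5) gives the inequalities in (c) with

$$G=\frac{n_L^Td_L}{n_0^Td_1}\prod_{k=1}^{L-1}\frac{n_k^Td_k}{n_k^Td_{k+1}}.$$

Since $n_k$ is parallel to $a-\Delta$, the $k$th factor is $1+4\chi^2Hr_k+O(H^2)$ for $k\le L-2$. The last factor is $1+O(H)$. Hence $G=(\kappa+o(1))\exp\big(4\chi^2\int_0^{LH}\bar r\big)$, which is the stated value. ∎

Call an output *clean* if it is within $1/50$ of $0$ or $1$, and *dirty* otherwise. Call an input *critical* if $|\tau-\theta|<1/20$. For small $\kappa$, and then small $H$, Lemma B.1 has three consequences.

- **(R1)** A taut wire with noncritical input has $|s|\le1/50$ and $G\le1/10$. Indeed, $|s|\le27\kappa+o(1)$ and $G\le400\kappa+o(1)$.
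- **(R2)** A taut wire with dirty output has critical input and $G\ge100$. Indeed, $(1-\tau/\theta)^{-1}\ge1/(80\kappa)$.
- **(R3)** A mixer with closed supports and clean incoming outputs has noncritical outgoing inputs. Indeed, each threshold is at least $0.09$ from $0$, $\frac7{32}$, $\frac{25}{32}$ and $1$.

### B.3 Force bound and circuit evaluation

**Lemma B.2.** For small $\epsilon$, every $\epsilon$-equilibrium has $\|\lambda\|_\infty\le C$.

*Proof.* Let $F$ be the largest top force, including those of sources. At most one side wall of each disk is closed. Thus (5) and the lateral balances give $\|\lambda\|_\infty\le C(F+1+\omega)$. It suffices to show $F\le C(1+\omega)$, because $C\omega$ can then be absorbed. Suppose instead that $F/(1+\omega)$ exceeds a sufficiently large constant.

At the mixer carrying $F$ we have $S\ge F/3$, so some outgoing wire has $\lambda_0\ge F/6$. Its top force is at most $F$, so it is taut with $G>1/10$. By (R1) its input is critical. Both supports of the mixer carry at least $F/13$ and are therefore closed. By (R3), one of them has dirty output.

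Among wires and sources with dirty output, take one with the largest top force $F'\ge F/13$. Descend from its last disk through closed contacts. By (3), every disk reached has $r_k\le s+o(1)$, so its floor is open.

If the descent stopped at an open contact or a source, Lemma B.1(a) and (5) would give $F'\le C\omega$. So this is a taut wire with no closed floor. By (R2), its input is critical and $\lambda_0\ge99F'$. Both supports of its lower mixer then carry at least $24F'$, and one has dirty output by (R3). This contradicts the choice of $F'$. ∎

**Proof of Theorem 4.2.** Now $\omega\le C\epsilon$. For small $\epsilon$, Lemma B.1(a) shows that every mixer has both supports closed, and every wire disk has its lower contact or its floor closed. In particular, each source has its prescribed value.

Consider a wire with noncritical input.

- If $\tau<\theta$, then (3) and (4) show, one disk at a time, that no floor is reached. The wire is taut and $|s|\le1/50$.
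- If $\tau>\theta$, the wire is not taut, so some disk is on its floor. Every later disk is on its floor or satisfies $r_k\ge r_{k-1}-O(H^3)$. Hence $s=1+o(1)$.

By (R3) and induction on height, all outputs are clean. By Lemma B.1(b), an OR or AND wire computes that function of the two incoming bits. A COPY wire repeats the incoming bit of its own direction.

Now program the array. The $g$th line of $+$ wires visits mixers $(g,1),(g,2),\dots$. Its source is $1$ if gate $g$ is AND or the constant $1$, and $0$ otherwise. On leaving $(g,j)$, it applies the operation of gate $g$ if $j$ is an input of $g$, and COPY otherwise.

The $j$th line of $-$ wires visits $(1,j),(2,j),\dots$. It has source $0$, applies OR on leaving $(j,j)$, and applies COPY elsewhere. From $(j,j)$ onward it carries the value of gate $j$.

The position of one disk therefore reveals the value of the circuit. The scene repeats finitely many fixed rational pieces, so it is constructible in logspace and has $O(N)$ walls. Lemma B.2 gives the force bound, and Proposition 4.1 gives the polynomial-time upper bound. ∎

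## Appendix C. Analysis at High Accuracy

**Organization.** Lemma C.1 turns local maximum cut into a polynomial. Lemma C.2 turns the polynomial into a system of simple constraints. Section C.3 realizes that system with disks.

Here $O(\cdot)$ hides factors $2^{\mathrm{poly}(S)}\mathrm{poly}(\log(1/\sigma))$, where $S$ is the size of the graph instance. We take $\sigma=2^{-\mathrm{poly}(S)}$ small enough to dominate these factors. The symbol $O_\sigma(\cdot)$ also hides fixed powers of $1/\sigma$.

### C.1 A sublevel set without spurious stationary points

For a graph on $n$ vertices with at least one edge, let

$$V(\xi)=-\sum_{\{i,j\}}w_{ij}(\xi_i+\xi_j-2\xi_i\xi_j),\qquad B=2\sum_{\{i,j\}}w_{ij}.$$

On $[0,1]^n$, the function $V$ and its first and second partial derivatives are bounded by $B$.

If a cube vertex $v$ is not locally optimal, let $\pi(v)$ be the first coordinate whose flip lowers $V$, and *mark* that cube edge. The marked edges form a forest. Each tree contains exactly one local optimum, its root.

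A polynomial-size NAND circuit, reading the coordinates other than $j$, outputs $0$ if the corresponding edge in direction $j$ is marked and $1$ otherwise. Replace each gate by $1-ab$. This gives a polynomial $\beta_j$ with values in $[0,1]$ on the cube. Let $L=2^{\mathrm{poly}(S)}\ge1$ bound the first partial derivatives of all $\beta_j$. Put $m_j=\xi_j(1-\xi_j)$ and

$$P=\sum_jm_j\beta_j+6L\sum_{i<j}m_im_j,\qquad \Psi=V+30BP.$$

The first and second derivatives of $\Psi$ are $O(1)$ on the cube. Let $v=v(\xi)$ be the nearest vertex, rounding ties down, and let $d_j=|\xi_j-v_j|$. Note that $d_j\le2m_j$.

**Lemma C.1.** There is $\gamma=2^{-\mathrm{poly}(S)}$ such that the following hold whenever $\xi\in[0,1]^n$ and $\Psi(\xi)\le2B$.

(a) At most one $i$ has $d_i>1/4$. For such an $i$, the edge at $v$ in direction $i$ is marked.

(b) If $v$ is not locally optimal, some $\hat\xi\in[0,1]^n$ satisfies $\nabla\Psi(\xi)^T(\hat\xi-\xi)\le-\gamma$.

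*Proof.* We have $P\le1/10$. Write $S_j=\sum_{k\ne j}m_k$. If $d_i>1/4$, then $m_i>3/16$, so $\beta_i(\xi)+6LS_i<0.54$. It follows that $\beta_i(v)\le\beta_i(\xi)+2LS_i<1$ and that every other $d_j$ is below $1/4$. This proves (a).

Let $g_j$ be the derivative of $\Psi$ in the direction of increasing $d_j$. Let $\Delta_j$ be the change in $V$ when coordinate $j$ of $v$ is flipped. If $d_j\le1/4$, then

$$\frac{\partial P}{\partial d_j}\ge\tfrac12\big(\beta_j(\xi)+6LS_j\big)-LS_j\ge\tfrac12\beta_j(v)+S_j,\qquad \frac{\partial V}{\partial d_j}\ge\Delta_j-2BS_j.$$

Therefore

$$g_j\ge\Delta_j+15B\beta_j(v)+28BS_j. \tag{6}$$

Let $i$ be the index in (a) if it exists, and $i=\pi(v)$ otherwise. Then $g_j\ge1$ for every $j\ne i$. In the first case this follows from (6) and $S_j>3/16$. In the second, either $\beta_j(v)=1$, or the edge was marked by its other endpoint and $\Delta_j\ge1$.

Suppose (b) fails. Moving $d_j$ to zero shows that $d_j<\gamma$ for all $j\ne i$. So $\xi$ is within $O(\gamma)$ of a marked edge. On that edge $P$ vanishes and $V$ is affine, so $g_i=\Delta_i+O(\gamma)$ with $|\Delta_i|\ge1$.

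If $\Delta_i<0$, move $d_i$ to $1$. If $\Delta_i>0$, then $d_i>1/4$, and we move it to $0$. For small $\gamma$, either move lowers the linearization by at least $1/8$. This is a contradiction. ∎

### B.2 A normal form

A *paired system* has variables $z_1,\dots,z_{2k}\ge0$ and two kinds of constraints.

- Each pair has one *head* constraint. It is either $z_{2l-1}+z_{2l}\ge1$ or $z_{2l-1}^2+z_{2l}\ge1$. In the second case we call $z_{2l-1}$ *squared*.
- There are *packing* constraints, which are linear upper bounds with nonnegative coefficients.

**Lemma C.2.** One can construct in polynomial time a paired system, whose unsquared variables include $\xi$ and a scalar $t$, with these properties.

(a) Every $\xi\in[0,1]^n$ with $\Psi(\xi)\le B$ extends to a solution in $[0,1]^{2k}$.

(b) Let $z$ satisfy all constraints, including nonnegativity, up to $2\sigma$. Let $\xi(z)$ be its $\xi$-part projected onto the cube. Then $\Psi(\xi(z))\le2B$.

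(c) If also $v(\xi(z))$ is not locally optimal, there is a solution $z'\in[0,1]^{2k}$ with $t'\le t-\sigma$ and $z_j'-z_j=O(\sigma^{2/3})$ for every squared variable.

*Proof.* The polynomial $\Psi$ has a polynomial-size arithmetic circuit whose intermediate values are $O(1)$ on the cube. Express products through squares. If $|u|\le R$, then $u^2$ is an affine function of $u$ and $(\frac34+\frac u{4R})^2$. So we may write the circuit as

$$y_g=\ell_g(\xi,y_1,\dots,y_{g-1})^2,\qquad\Psi=\ell_0(\xi,y).$$

The forms $\ell_g$ are affine with coefficients of polynomial bit length, and every squared form takes values in $[\frac12,1]$ for $\xi$ in the cube.

Let $K$ be the least integer with $4^{-K}\le\sigma$. Impose $\ell_0=B(2t-1)$. For each gate, omitting its index, introduce $s_0,\dots,s_K$ and impose

$$s_0=\ell,\qquad s_j\le2s_{j-1},\quad s_j\le2-2s_{j-1},\qquad y\ge s_0-\sum_{j=1}^K4^{-j}s_j-4^{-K}. \tag{7}$$

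Pair each variable $z$ introduced so far with a new variable $\bar z$. Use the head $z+\bar z\ge1$ and the packing constraint $z+\bar z\le1$. Replacing $-z$ by $\bar z-1$ turns all the linear constraints into packing constraints.

Finally, give each gate a new pair $(q,r)$ with head $q^2+r\ge1$ and packing constraints $q+\bar s_0\le1$ and $r+y\le1$.

Let $R(s)=s(1-s)$. Then $4R(s)=1-(1-2s)^2$ and $s+R(s)=1-(1-s)^2$. The two upper bounds on $s_j$ in (7) therefore give

$$4R(s_{j-1})\ge s_j+R(s_j),$$

with equality when $s_j$ is as large as possible. Summing with weights $4^{-j}$ yields

$$s_0-\sum_j4^{-j}s_j\ge s_0^2+4^{-K}R(s_K). \tag{8}$$

For (a), take the true circuit values, the maximal $s_j$, $\bar z=1-z$, $q=s_0$ and $r=1-y$.

For (b), the constraints (7), and hence (8), hold up to $O(\sigma)$. Thus

$$s_0^2-O(\sigma)\le y\le q^2+O(\sigma),\qquad -2\sigma\le q\le s_0+O(\sigma).$$

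So $y=\ell^2+O(\sigma)$ at each gate. By induction through the circuit, all $y$ and $s_0$, and also $t$, are within $O(\sigma)$ of their true values at $\xi(z)$. Since $s_0\ge\frac12-O(\sigma)$, we also get $q=s_0+O(\sigma)$. Finally, $t\le1+4\sigma$ gives $\Psi(\xi(z))\le B+O(\sigma)$.

For (c), put $\xi'=\xi(z)+\sigma^{2/3}(\hat\xi-\xi(z))$, with $\hat\xi$ from Lemma C.1. Then

$$\Psi(\xi')\le\Psi(\xi(z))-\gamma\sigma^{2/3}+O(\sigma^{4/3}).$$

This decrease dominates every $O(\sigma)$ error. So $\Psi(\xi')\le B$, and the extension of $\xi'$ from (a) has the required properties. ∎

### C.3 Realization by disks

Let $h$ be a sufficiently high fixed power of $\sigma$, and set $\epsilon=h^4$. Let $J$ be the number of packing constraints. The reference packing is the union of the following subsets of $\mathbb Z^2$:

- a *rod* $\{(i,4j):0\le i\le2J+1\}$ for each variable $z_j$;
- a *stack* $\{(0,y):8l-5\le y\le8l+1\}$ for the $l$th head;
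- a stack $\{(2i,y):3\le y\le8k+1\}$ for the $i$th packing constraint.

Write displacements as $u=x-p=(u^1,u^2)$. Put $\alpha_j=1$ if $z_j$ is squared and $\alpha_j=\sigma$ otherwise. A disk on rod $j$ has *value* $u^1/(h\alpha_j)$. The last disk on the rod of $t$ is the *driver*.

The cages are as follows.

1. Every disk satisfies $(\pm3u^1\pm4u^2)/5\le h\sigma^{-4}$.
2. The first disk of a rod has value at least $-\sigma$. The last has value at most $2$.
3. Rod disks with odd abscissa satisfy $|u^2|\le h^2$. The driver instead satisfies $|4u^2-3u^1|/5\le h^2$.
4. Stack disks that are not on a rod satisfy $|u^1-h\delta|\le h^2$. The offset $\delta$ equals $\delta_j$ at heights $4j\pm1$ and is zero at other heights.
5. The bottom disk of a stack satisfies $u^2\ge0$. The top disk satisfies $u^2\le-h^2D$.

The numbers $\delta_j$ and $D$ depend on the stack and are chosen next. Lemma A.1 applies with $\vartheta=\pi/6$, and all displacements are $O_\sigma(h)$.

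**The stack identity.** A vertical link with relative displacement $\Delta$ has gap $\Delta^2+\frac12(\Delta^1)^2+O_\sigma(h^3)$, where $\Delta^1$ and $\Delta^2$ are its horizontal and vertical components. Add the link gaps of a stack to the two wall gaps in item 5. The vertical displacements cancel, leaving

$$h^2\Big[\sum_j(\alpha_jz_j-\delta_j)^2+\text{const}-D\Big]+O_\sigma(h^3),$$

where the $z_j$ are the values at the crossings of this stack.

Write its constraint as $G(z)\ge0$, and choose the offsets as follows.

- For $G=q^2+r-1$, use offsets $0$ and $-1/(2\sigma)$, and put $\mu=1$.
- For $G=\sum_ja_jz_j+a_0$, use $\delta_j=-a_j/(2\sigma^2\alpha_j)$, and put $\mu=\sigma^{-2}$.

Expanding the squares shows that, for a suitable rational $D=O_\sigma(1)$ and all values in $[-3,3]$,

$$\text{total gap of the stack}=h^2\mu\,\big[G(z)+\sigma+O(\sigma^2)\big]. \tag{9}$$

**Lemma C.3 (Decoding).** In any configuration with gaps at least $-\epsilon$, the values $z$ of the first rod disks satisfy the paired system up to $2\sigma$. All values lie in $[-2\sigma,3]$. The driver has value $\hat t\ge t-O_\sigma(h)$, and every other disk has $u^2=O_\sigma(h^2)$. Hence

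$$\varphi=\text{const}+\tfrac34h\sigma\hat t+O_\sigma(h^2). \tag{10}$$

*Proof.* A horizontal link has gap $\Delta^1+O_\sigma(h^2)$. Values are therefore nondecreasing along each rod up to $O_\sigma(h)$, and item 2 bounds them.

By (9), each constraint holds up to $\sigma+O(\sigma^2)$ at the crossings of its own stack. Heads cross the first disks of the rods. Packing constraints remain valid when values decrease, so they also hold at the first disks, up to $2\sigma$.

In a stack, $u^2$ is nondecreasing with height up to $O_\sigma(h^2)$, and item 5 bounds it at both ends. Together with item 3, this proves the remaining claims. ∎

**Encoding.** Let $z'\in[0,1]^{2k}$ solve the paired system. Define a configuration $X(z')$ in three steps.

1. Give the disk at abscissa $i$ on rod $j$ the value $z_j'+i\sigma^2$.
2. Put the disks in items 3 and 4 on the center lines of their strips.
3. Choose the heights in each stack to divide its total gap equally, up to $O_\sigma(h^3)$.

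Rod links then have gaps at least $h\sigma^3$. By (9), every gap counted in a stack is at least $h^2\mu\sigma/(4N)$. All other cage gaps are at least $h^2$.

Given an initial cut $v^0$, we have $\Psi(v^0)=V(v^0)\le0$. Let $x^0$ be the encoding of its extension from Lemma C.2(a). This start is strictly feasible, and the whole scene is rational and constructible in polynomial time.

**Lemma C.4 (Improving direction).** Let $x$ have gaps at least $-\epsilon$ and decode to $z$. If $v(\xi(z))$ is not locally optimal, then $x$ is not an $\epsilon$-equilibrium.

*Proof.* Take $z'$ from Lemma C.2(c), and put $x'=X(z')$ and $d=x'-x$. Cage gaps are affine. For a pair of disks whose relative position changes by $\Delta$,

$$f_c(x')\le f_c(x)+\nabla f_c(x)^Td+|\Delta|^2,$$

because their centers are at least $1/2$ apart. Lemmas C.2(c) and C.3 give the following comparison.

| Link | Squared length of $\Delta$ | Lower bound on $f_c(x')$ |
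|---|---|---|
| rod | $O_\sigma(h^2)$ | $h\sigma^3$ |
| stack of an affine constraint | $O(h^2)$ | $h^2/(4N\sigma)$ |
| stack of a quadratic head | $O(h^2\sigma^{4/3})$ | $h^2\sigma/(4N)$ |

In the last row, the squared variable changes by $O(\sigma^{2/3})$ and its partner has amplitude $\alpha_j=\sigma$. In every row the error is at most $f_c(x')/2$. Every contact that is closed at $x$ therefore satisfies

$$\nabla f_c(x)^Td\ge f_c(x')/2-\epsilon\ge h^3.$$

The value of the driver falls by at least $\sigma/2$, so (10) gives $\nabla\varphi^Td\le-h^3$. For any nonnegative forces supported on closed contacts,

$$\Big(\nabla\varphi-\sum_c\lambda_c\nabla f_c(x)\Big)^Td\le-h^3(1+\|\lambda\|_1).$$

Each disk moves by less than $1$ in $d$. So (1) would bound the absolute value of the left side by $Nh^4(1+\|\lambda\|_\infty)$. This is impossible because $Nh<1$. ∎

**Proof of Theorem 4.4.** By Lemma C.4, every $\epsilon$-equilibrium decodes in polynomial time to a locally optimal cut. This proves PLS-hardness. Proposition 4.1 gives membership. ∎

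**Proof of Theorem 4.5.** Along an admissible path each disk stays in its cage, so $\xi(z)$ varies continuously. Lemmas C.3 and C.2(b) give $\Psi(\xi(z))\le2B$ throughout. By Lemma C.1(a), the rounded vertex changes only along marked edges, so it stays in the tree of $v^0$.

At an $\epsilon$-equilibrium, Lemma C.4 shows that the rounded vertex is the root of this tree. The root is a local optimum reached from $v^0$ by improving flips. This proves PSPACE-hardness.

The rounded vertex must also visit every vertex on the tree path from $v^0$ to the root. Along one straight segment each coordinate of $\xi(z)$ is monotone, so the rounded vertex takes at most $n+1$ values. Apply the construction to the instances of Section 3 with exponentially long improving sequences. The number of segments is then $2^{S^{\Omega(1)}}=2^{N^{\Omega(1)}}$. ∎
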